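# How Tight Is the Linear Programming Benchmark for Flow Deadline Scheduling on Trees?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gushchin, Tseng and Tang bound the number of flow deadlines that can be satisfied by the value of a linear program. They experiment on trees with equal link capacities, giving each flow $q$ times its minimum transmission time. We determine how far this bound can be from the offline optimum on such trees. For $q>1$ the worst-case ratio is $\Theta(q/(q-1))$, whatever the size of the tree, the number of flows and the spread of their sizes. As $q\to\infty$ the ratio tends to exactly 2, and it tends to 1 if all flows arrive together. Bounded lateness removes the gap: a $1-\varepsilon$ fraction of the bound is attainable if each flow may be late by $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times its own transmission time, and a factor of $2^{\Omega(1/\varepsilon)}$ can be necessary. All guarantees are achieved in expectation by randomized polynomial-time algorithms.**

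## I. Introduction

In flow deadline scheduling, a controller assigns time-varying rates to flows with fixed paths so as to satisfy as many deadlines as possible. Gushchin, Tseng and Tang [1] proved that the problem has no constant ratio approximation unless P=NP. They also introduced a linear relaxation, LPA, which gives proportional credit for partly transmitted flows and whose value bounds the optimum from above.

Their hardness proof uses arbitrary networks and deadlines with no slack. Their simulations use trees with equal link capacities, and a parameter $q$ that sets the ratio of a flow's lifespan to its minimum transmission time. This suggests a question: on such trees, does slack make the LPA bound accurate?

Two neighboring cases are well understood. On a single link the problem is solvable in polynomial time [2], and slack is a standard assumption in related cluster scheduling problems [3], [4]. The factor $q/(q-1)$ already appears in [3]. If instead all flows have the same lifespan, time plays no role and the task is to pack paths in a tree. Constant integrality gaps are known there [5], [6], [7], and for unit demands the gap approaches one as capacities grow [8].

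Less is known when both paths and lifespans vary. Lewin-Eytan, Naor and Orda [9] study reservations with fixed times and rates on lines and trees, and their general guarantees depend on the instance. On a line, the case $q=1$ is the independent set problem for rectangles, which has a constant ratio approximation that does not use the linear program [10]. For unit packets on a line, a constant ratio is known with logarithmic lateness [11]. We know of no earlier constant bound for rate-controlled flows with arbitrary sizes and lifespans on trees.

We answer the question for the offline, unweighted problem on trees with equal capacities. Let $\Gamma(q)$ be the worst ratio of the LPA value to the optimum.

1. **Any fixed slack gives a constant gap.** For $q>1$ we have $\Gamma(q)=\Theta(q/(q-1))$ (Propositions 2 and 4).
2. **No amount of slack closes the gap.** As $q\to\infty$ we have $2\le\Gamma(q)\le 2+O(\log\log q/\log q)$. If all flows arrive together, as in the request burst scenario of [1], the limit is 1 (Propositions 1 and 7).
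3. **Bounded lateness does close it.** Even without slack, a $1-\varepsilon$ fraction of the LPA value can be achieved with each flow late by at most $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times its transmission time. The exponential dependence is necessary already on trees of depth three (Propositions 3 and 7).

Section II fixes the notation, and section III proves the lower bounds. Section IV gives the algorithms and their guarantees. The main technical step, which spreads a fractional solution over time, is proved in section V. Section VI concludes.

## II. Problem Formulation

### A. Problem Setup

The network is a rooted tree $T$. Every **edge** consists of two opposite **links** of capacity one. Flow $f_i$ has a directed path $P_i$, a size $s_i>0$ and a lifespan $[r_i,d_i]$. Its minimum transmission time is therefore $s_i$. An instance has **slack** $q\ge1$ if $d_i-r_i\ge qs_i$ for all $i$.

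A **control** $x$ assigns piecewise constant rates $x_i(t)\ge0$ such that every link has load at most one at all times and
$$y_i(x):=\frac1{s_i}\int x_i(t)\,dt\le1 .$$
Its value is $\mathrm{val}(x)=\sum_i y_i(x)$. It **completes** $f_i$ if $y_i(x)=1$, and it is **on time** if each $x_i$ vanishes outside $[r_i,d_i]$.

Among on-time controls, let $\mathrm{LP}$ be the largest value and $\mathrm{OPT}$ the largest number of completed flows. Rates may be averaged between consecutive release and deadline times [1, Proposition 1], so $\mathrm{LP}$ is the optimum of the polynomial-size program LPA. Let $\mathrm{OPT}_\Lambda$ be the value of $\mathrm{OPT}$ after each $d_i$ is replaced by $d_i+\Lambda s_i$. Finally, $\Gamma(q)$ is the supremum of $\mathrm{LP}/\mathrm{OPT}$ over tree instances with slack $q$.

### B. The Role of the Tree

**Example 1** (slack alone is not enough). *Take $n>q$ unit-size flows with lifespan $[0,q]$ in a general network where every $\lfloor q\rfloor+1$ of them share a unit capacity link. Equal rates give $\mathrm{LP}\ge n/2$, whereas $\mathrm{OPT}\le q$.*

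A path in a tree first climbs and then descends. Its **top links** are the last link of the climb and the first link of the descent, so there are at most two. The following fact is standard (compare [5], [9]).

**Lemma 1.** *Among any paths that share a link, one has a top link that belongs to all of them.*

*Proof:* Suppose the shared link points upward. Each path climbs from it to one of its own top links, and the lowest of these lies on every path. The downward case is symmetric. ■

## III. Analysis

This section gives three families of instances on which LPA overestimates the optimum.

### A. Loose Deadlines

**Proposition 1.** *For every $q\ge1$ we have $\Gamma(q)\ge2$, even on a line with equal flow sizes.*

*Proof:* Take a line with links $1,\dots,M+1$ and flows of size $s>1$. For $k=1,\dots,M$, flow $L_k$ uses links $1,\dots,k$ and has lifespan $[k-qs,k]$. Flow $R_k$ uses links $k+1,\dots,M+1$ and has lifespan $[k-1,k-1+qs]$. Sending both at rate one during $[k-1,k]$ gives $\mathrm{LP}\ge2M/s$.

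Suppose an on-time control completes $n$ flows, and discard all other traffic. During $(k-1,k)$, every live flow except $R_k$ uses link $k$. Hence at most $M+n$ units are sent during $[0,M]$. Outside $[0,M]$, flows are live for at most $2qs$ time. Their total rate is at most two, since each uses link $1$ or link $M+1$.

Thus $ns\le M+n+4qs$, so $\mathrm{OPT}\le(M+4qs)/(s-1)$. Let $M\to\infty$ and then $s\to\infty$. ■

### B. Tight Deadlines

**Proposition 2.** *For every $q>1$ we have $\Gamma(q)\ge\frac1{17}\lfloor1/(q-1)\rfloor$, even on a line.*

*Proof:* Let $n=\lfloor1/(q-1)\rfloor$. We may assume $n\ge2$. Index the links of a line by words $a\in\{1,\dots,n\}^n$, with $a_1$ most significant. Index unit time intervals by words $t$ of the same kind, with $t_n$ most significant.

For each $k\le n$ and each word $w$, create a flow $(k,w)$. It uses the links with $a_1\dots a_k=w_1\dots w_k$ and lives on the intervals with $t_k\dots t_n=w_k\dots w_n$. Its lifespan has length $n^{k-1}$, and its size is $n^{k-1}/q$.

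Let $(k,w)$ send at rate $1/q$ in those intervals of its lifespan where $t_j\ne w_j$ for all $j<k$. Link $a$ at time $t$ then carries at most one flow, because $k$ must be the first index with $a_k=t_k$, and $k,a,t$ determine $w$. Each flow sends a fraction $(1-1/n)^{k-1}\ge1/\mathrm e$ of its size. So $\mathrm{LP}\ge n^{n+1}/\mathrm e$.

Now fix an on-time control, and let $F_k(w)\in\{0,1\}$ indicate that it completes $(k,w)$. Let $\mathbb E_k$ denote averaging over the letter $w_k$, and define
$$Y_1=0,\qquad Y_{k+1}=\mathbb E_kY_k+F_k .$$
Thus $Y_k=\sum_{j<k}\mathbb E_{j+1}\cdots\mathbb E_{k-1}F_j$.

Suppose $j<k$ and $w'$ differs from $w$ only in positions $j+1,\dots,k-1$. Then $(j,w')$ uses every link of $(k,w)$ and lives inside its lifespan. The completed flows of this form have total size $n^{k-2}Y_k(w)/q$. Hence $F_k(w)=1$ implies $1+Y_k(w)/n\le q$, and so $Y_k(w)\le1$.

Write $m=\mathbb E_kY_k$. We claim that, at every $w$,
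$$\mathrm e^{-m-F_k}\le \mathrm e^{-Y_k}+\mathrm e^{-m}(Y_k-m)-F_k/6. \tag{1}$$
For $F_k=0$ this is convexity of the exponential. For $F_k=1$, put $d=m-Y_k$. Then (1) reads
$$\mathrm e^{-Y_k}\bigl(1-\mathrm e^{-d}(d+1/\mathrm e)\bigr)\ge1/6 .$$
This holds because $Y_k\le1$ and $\mathrm e^{-d}(d+1/\mathrm e)\le\mathrm e^{1/\mathrm e-1}<0.54$ for all real $d$.

Average (1) over all words. The middle term on the right vanishes, since $m$ does not depend on $w_k$. Summing over $k$ gives $\sum_k\mathbb EF_k\le6$. So $\mathrm{OPT}\le6n^n$, and the claim follows from $6\mathrm e<17$. ■

### C. Late Completion

**Proposition 3.** *Let $\Lambda\ge1$ be an integer and $L=\lceil\log_24\Lambda\rceil$. Some instance with slack $\Lambda$ on a tree of depth three has*
$$\mathrm{LP}\ge\Bigl(1+\frac1{33L}\Bigr)\mathrm{OPT}_\Lambda .$$

*Proof:* Small flows will impose time patterns on much larger flows through $L$ levels of copying.

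Let $s^*=2^{L+1}\ge8\Lambda$ and $M=8\Lambda+1$. Divide time into **frames** of length $2\Lambda$, numbered cyclically by $1,\dots,M$. Let $H$ be a large multiple of $2\Lambda M$. A **pattern** is a set of $(M+1)/2$ frame numbers. Let $n$ be the number of patterns.

*Construction.* A **block** consists of a path $o,b,c,d$ starting at the root $o$, a leaf $a$ attached to $b$, and a leaf $a'$ attached to $c$. Different blocks share only $o$. The nodes $a,a'$ are **ports**, and the links $b\to c$ and $c\to d$ are **marked**. A block has two local routes, $a\to b\to c$ and $a'\to c\to d$, and one input route ending with $o\to b\to c\to d$.

For each pattern $A$, a **sender** has $2^{k-1}$ blocks at level $k=1,\dots,L$. The input route at level 1 starts at $o$. The $2^k$ input routes at level $k+1$ start at the $2^k$ ports of level $k$, one at each.

At level $k$, local flows have size $2^k$ and input flows have size $2^{k-1}$. Every route carries $H$ flows with lifespan $[0,H]$, except the input route at level 1. That route carries $\Lambda$ flows for each frame in $[0,H]$ with number in $A$, and their lifespan is the first half of the frame. A **receiver** for $A$ is a separate copy of the sender with all routes and marked links reversed.

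Finally, take any frame in $[0,H]$, with number $m$, any pattern $A\ni m$, and any $p\le2^L$. Let $B$ be the complement of $A$ together with $m$. Add a **cross flow** from the $p$-th level-$L$ port of sender $A$ to the $p$-th level-$L$ port of receiver $B$. It has size $s^*$, is released at the start of the frame, and has a lifespan of length $\Lambda s^*$.

Cross flows use no marked links. By the choice of sizes, the other flows of a sender or receiver gain value at the rate
$$L-\sum_{k=1}^L2^{-k}\iota_k(t), \tag{2}$$
where $\iota_k(t)$ is the total unused capacity of its $2^k$ marked links at level $k$.

*The value of LPA.* Let $w_A(t)$ equal $1/2$ in the first halves of frames with numbers in $A$, and zero otherwise. During $[0,H]$, run the input routes of sender and receiver $A$ at rate $w_A$ and their local routes at rate $1-w_A$. Run each cross flow at rate $1/2$ in the first half of its own frame.

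The map $A\mapsto B$ is a bijection on the patterns containing $m$. So every port of sender or receiver $A$ has non-local rate $w_A$, and all capacities are respected. All marked links are saturated. The cross flows of each sender have value at least $2^L\cdot\frac12\cdot\frac H4/s^*=H/16$. Therefore
$$\mathrm{LP}\ge2nLH+nH/16 .$$

*The optimum with lateness.* All extended lifespans end by $H'=H+2\Lambda s^*$. Fix a sender or receiver $A$. Let $X_0(t)$ be its level-1 input rate and $X_k(t)$ the total non-local rate at its level-$k$ ports.

The non-local rate at a port is at most one minus the local rate there. The latter quantity equals the block's input rate plus the unused capacity of the marked link on that local route. Hence $X_k\le2X_{k-1}+\iota_k$, and
$$2^{-L}X_L\le X_0+\sum_k2^{-k}\iota_k .$$
Outside the frames with numbers in $A$ we have $X_0=0$, even with the extended deadlines. At those times (2) is at most $L-2^{-L}X_L$.

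The extended lifespan of a cross flow consists of $s^*$ frames. Those with number in $A\cap B=\{m\}$ have total length at most $2\Lambda(s^*/M+1)\le s^*/2$. A completed cross flow thus sends at least $2^L$ units outside the pattern of its sender or of its receiver. This lowers our bound on the value of the other flows by at least one. So $\mathrm{OPT}_\Lambda\le2nLH'$, and the claim follows for large $H$. ■

## IV. Algorithmic Solutions

Both algorithms below sample flows from a fractional solution and then repair conflicts, a familiar scheme in path packing [12].

### A. Arbitrary Slack

Let $q>1$ and $\lambda=\min(1,q-1)$. Number the flows by nondecreasing size.

**Algorithm 1.**

1. Solve LPA, obtaining $x$. Put $p=\lambda/96$.
2. Independently select each $f_i$ with probability $p\,y_i(x)$. If it is selected, draw a time $t_i$ with density proportional to $x_i$. Choose an interval $J_i\subseteq[r_i,d_i]$ of length $(1+\lambda)s_i$ that contains $t_i$.
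3. For selected $f_i$, let $I_i$ be the total size of the selected $f_j$ with $j<i$ that share a link with $f_i$ and satisfy $|t_i-t_j|\le4s_i$. Keep $f_i$ if $I_i\le\lambda s_i$.
4. Treat the kept flows in order. Send $f_i$ at rate one at the earliest times in $J_i$ when its whole path is free, until it is complete.

**Proposition 4.** *On a tree instance with slack $q>1$, Algorithm 1 satisfies at least $\lambda\,\mathrm{LP}/192$ deadlines in expectation. Hence $\Gamma(q)=\Theta(q/(q-1))$.*

*Proof:* If $j<i$ and $J_j$ meets $J_i$, then $|t_i-t_j|\le4s_i$. So a kept flow is blocked for at most $\lambda s_i$ time in $J_i$, and it is completed.

The number of kept flows is at least the sum of $1-I_i/(\lambda s_i)$ over the selected flows. The event that $f_i$ is selected with $t_i=t$ has density $p\,x_i(t)/s_i$. Therefore
$$\mathbb E\sum_{i\text{ selected}}\frac{I_i}{s_i}=p^2\sum_{\substack{j<i\\P_i\cap P_j\ne\emptyset}}\ \iint_{|t-t'|\le4s_i}\frac{x_i(t)x_j(t')}{s_i^2}\,dt\,dt' . \tag{3}$$
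By Lemma 1, in every pair one path contains a top link of the other.

Consider the pairs where $P_j$ contains a top link of $P_i$. For fixed $i$, the flows $f_j$ in question have total rate at most two, and $t'$ ranges over an interval of length $8s_i$. These pairs contribute at most $16p^2\mathrm{LP}$.

Consider the pairs where $P_i$ contains a top link of $P_j$. Fix $j$ and $t'$. The sum over $i$ of the integral of $x_i(t)/s_i^2$ is at most
$$\int\frac{2\,dt}{\max(s_j,|t-t'|/4)^2}=\frac{32}{s_j}.$$
These pairs contribute at most $32p^2\mathrm{LP}$.

The expected number of kept flows is thus at least $(p-48p^2/\lambda)\mathrm{LP}=\lambda\,\mathrm{LP}/192$. Propositions 1 and 2 give the matching lower bound on $\Gamma(q)$. ■

Algorithm 1 never lets two flows use a link at the same time. So on these instances bandwidth sharing, whose benefit is shown in [1, Example 2], gains at most a factor $O(q/(q-1))$.

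### B. Flat Controls

From now on, $1/\varepsilon\ge20$ is an integer and
$$\Lambda_\varepsilon=2\varepsilon^{-32/\varepsilon}.$$
A control is **flat** if $x_i(t)\le\varepsilon^4y_i(x)$ for all $i$ and $t$. These constraints are linear and survive averaging over time. The best flat on-time control is therefore found by adding them to LPA.

**Algorithm 2.**

1. Compute a flat on-time control $x$ of maximum value.
2. Independently select each $f_i$ with probability $(1-3\varepsilon)y_i(x)$. Give each selected flow the nominal rate $(1+\varepsilon)x_i(t)/y_i(x)$.
3. Send each selected flow at its nominal rate until it is complete, but pause it whenever the nominal rates on one of its top links sum to more than one.

**Proposition 5.** *On a tree, Algorithm 2 respects all capacities and completes at least $(1-8\varepsilon)\mathrm{val}(x)$ flows in expectation.*

*Proof:* Apply Lemma 1 to the flows sending on a given link at a given time. They all use a top link of one of them. That flow is not paused, so their total rate is at most one.

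Condition on $f_i$ being selected. Nominal rates are at most $2\varepsilon^4$. At any time, the nominal load of the other flows on any link has mean at most $1-2\varepsilon$ and variance at most $2\varepsilon^4$. By Chebyshev's inequality on the two top links, $f_i$ is paused at that time with probability at most $4\varepsilon^2$.

Its nominal volume is $(1+\varepsilon)s_i$, so it fails only if pauses cost it more than $\varepsilon s_i$. By Markov's inequality, this has probability at most $4\varepsilon(1+\varepsilon)\le5\varepsilon$. ■

The next statement shows that flatness costs little if traffic may be postponed. It assumes nothing about the lengths of the lifespans.

**Proposition 6.** *For every on-time control $x$ on a tree there is a flat control $z$ with $\mathrm{val}(z)\ge(1-9\varepsilon)\mathrm{val}(x)$ such that, for every $i$, $y_i(z)\le y_i(x)$ and $z_i$ vanishes outside $[r_i,d_i+\Lambda_\varepsilon s_i]$.*

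The proof is given in section V. By reversing time, the same holds with $[r_i-\Lambda_\varepsilon s_i,d_i]$.

### C. Performance Guarantees

**Proposition 7.** *On tree instances, Algorithm 2 has the following guarantees in expectation.*

*(a) Run with the deadlines $d_i+\Lambda_\varepsilon s_i$, it completes at least $(1-17\varepsilon)\mathrm{LP}$ flows, where $\mathrm{LP}$ refers to the original deadlines.*

*(b) With slack $q\ge2\Lambda_\varepsilon$, it satisfies at least $(1-17\varepsilon)\mathrm{LP}/2$ original deadlines. Hence $\lim_{q\to\infty}\Gamma(q)=2$.*

*(c) With a common release time and slack $q\ge2\Lambda_\varepsilon/\varepsilon$, it satisfies at least $(1-18\varepsilon)\mathrm{LP}$ original deadlines.*

*Proof:* Let $x$ be an optimal solution of LPA. By Proposition 5, it suffices in each case to exhibit a suitable flat control. For (a), apply Proposition 6 to $x$.

For (b), split each $x_i$ at the midpoint of its lifespan. After reversing time if necessary, the first halves have value at least $\mathrm{LP}/2$. Apply Proposition 6 to them, with the midpoints as deadlines. The result is on time because $\Lambda_\varepsilon s_i\le(d_i-r_i)/2$. The limit then follows from Proposition 1.

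For (c), let all $r_i=0$ and split each $x_i$ at time $\Lambda_\varepsilon s_i$. The reversed form of Proposition 6 turns the late parts into a flat on-time control $z'$. The direct form turns the early parts into a flat control $z''$, with $z_i''$ supported in $[0,2\Lambda_\varepsilon s_i]$. Then
$$\frac{z'(t)+\varepsilon z''(\varepsilon t)}{1+\varepsilon}$$
is a flat on-time control of value at least $(1-10\varepsilon)\mathrm{LP}$. ■

For large $q$, parts (b) and (c) apply with $\varepsilon=O(\log\log q/\log q)$.

## V. Flattening a Rate Control

We now prove Proposition 6. We treat groups of flows from small to large and spread each group over longer intervals than the previous one. The number of groups is unbounded, so we cannot afford a fixed error per group. We therefore keep the new load on each edge close to a time rearrangement of the old load, and charge each increase of the error to the load being added.

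The parameters are
$$\alpha=\varepsilon^4,\quad\zeta=\varepsilon^6,\quad\delta=\varepsilon^{11},\quad\beta=\varepsilon^{27},\quad\sigma=\varepsilon^{29},\quad G=\varepsilon^{-32},\quad Q=G^{1/\varepsilon}.$$
Thus $\Lambda_\varepsilon=2Q$. Let $\nu$ be the value of the given control.

### A. Cutting the Tree

**Lemma 2.** *Given weighted paths in $T$ of total weight $N$, there is a set $Z$ of at most $16N/\sigma$ edges with the following property. Each component $C$ of $T-Z$ has a possibly empty vertical path $S$, its **spine**. Call a weighted path **regular** for $C$ if $S$ is nonempty and the path's edges in $C$ are exactly those of $S$. Then, for every path $P$ in $C$, the non-regular paths sharing an edge with $P$ have total weight at most $\sigma$.*

*Proof:* Put the weight of each path on both of its endpoints. Let $w(e)$ be the weight below edge $e$, and give $e$ the label $\lfloor2w(e)/\sigma\rfloor$. The labels of the child edges of $e$ sum to at most the label of $e$. So the edges with positive labels split into maximal vertical chains of constant label.

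By induction on $k$, at most $2k-1$ chains meet an edge of label $k\ge1$ or lie below it. The labels at the root sum to at most $4N/\sigma$, so there are at most $8N/\sigma$ chains. Let $Z$ consist of the first and last edge of every chain.

Suppose $C$ contains an edge with a positive label. Then $C$ is the part of $T$ between the first and last edge of one chain, and its nodes have weight less than $\sigma/2$. Let $S$ be the interior of the chain. A path that uses an edge of $C$ and has no endpoint in $C$ is regular, which proves the claim.

Otherwise let $S$ be empty. A path sharing an edge with $P$ has an endpoint below one of the at most two top edges of $P$. Each of these has weight less than $\sigma/2$ below it. ■

### B. Groups and Slots

We separate the sizes by the usual shifting argument [13]. Let $\tau_0\le\min_is_i$ be an integer power of $G$, and put $\tau_g=\tau_0Q^g$. **Group** $g\ge1$ consists of the flows with $\tau_{g-1}\le s_i<\tau_g/G$. The flows in no group form one residue class of $\lfloor\log_Gs_i\rfloor$ modulo $1/\varepsilon$. Choose $\tau_0$ so that they have value at most $\varepsilon\nu$, and delete them.

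Divide time into **ticks** of length $\tau_0$. On each tick, replace every rate by its average over the preceding tick. This preserves capacities and values, and $x_i$ now vanishes outside $[r_i,d_i+2\tau_0]$.

Starting from a common tick boundary, divide time into **$g$-slots** of length $\tau_g$, for every $g\ge0$. For $g\ge1$, the **tail** of a $g$-slot is its last $\varepsilon$ fraction. It is a union of $(g-1)$-slots. For every $g$, delete the traffic that group $g$ sends in tails of $g$-slots.

If the common boundary is uniformly random modulo the largest slot length in use, this deletes value at most $\varepsilon\nu$ in expectation. Fix a boundary that does at least as well. We keep the name $x$ for the resulting control.

### C. The Invariants

Fix a $g$-slot. For a scalar or $\mathbb R^2$-valued function on its ticks, let $\|\cdot\|$ be the mean absolute value, summed over coordinates. Vector inequalities and positive parts are taken coordinatewise.

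A **mixing** is a nonnegative matrix, indexed by the ticks of the slot, whose row and column sums are at most one. It acts on each coordinate. Products of mixings are mixings. For nonnegative $\mathbb R^2$-valued $u,v$, define the **defect**
$$D(u,v)=\min_K\|(u-Kv-\varepsilon)_+\|,$$
where $K$ ranges over mixings. Define $D'(u,v)$ in the same way, with $K$ block diagonal with respect to the $(g-1)$-slots.

Then $D\le D'$, and $D'$ is the mean of the defects of these $(g-1)$-slots. Both are nondecreasing in $u$, nonincreasing in $v$, and 1-Lipschitz in each argument. Both are convex in $u$, since the minimized expression is jointly convex in $u$ and $K$.

We construct $z$ one group at a time. For an edge $e$, let $u_e(t),v_e(t)\in\mathbb R^2$ be the upward and downward loads of the groups treated so far, under $z$ and $x$ respectively. After group $g$ the following will hold.

- **(I1)** Every link has load at most $1+4\varepsilon$ under $z$.
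- **(I2)** Let $f_i$ belong to group $h\le g$. In each $h$-slot, $\|z_i\|\le\|x_i\|$ and $z_i\le\|x_i\|/\beta$. Within that slot, $z_i$ does not start earlier than $x_i$.
- **(I3)** In each $g$-slot, every edge satisfies $D(u_e,v_e)\le\zeta(1+\|v_e\|)$.

They hold trivially for $g=0$.

### D. Adding One Group

Fix $g\ge1$ and a $g$-slot. Call the flows of earlier groups **old**, and let $u_e,v_e$ be their loads. Averaging (I3) over the $(g-1)$-slots gives
$$D'(u_e,v_e)\le\zeta(1+\|v_e\|)\le3\zeta. \tag{4}$$

Apply Lemma 2 to the old flows with weights $\|x_j\|$. Flows of group $g$ that use an edge of $Z$ get rate zero in this slot. Now fix a component $C$ with spine $S$. Call a flow of group $g$ **new** if its path lies in $C$, and let $\ell_e(t)\in\mathbb R^2$ be the load of the new flows under $x$.

Let $U,V$ be the loads of the regular old flows on the spine under $z$ and $x$. Both are zero if $S$ is empty. Lemma 2 and (I2) give $\|u_e\|\le\sigma$ for the edges of $C$ outside $S$. For $e\in S$ they give
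$$U\le u_e,\qquad V\le v_e,\qquad\|u_e-U\|\le\sigma,\qquad\|v_e-V\|\le\sigma,$$
and consequently
$$D'(U,V)\le D'(u_e,v_e)+\sigma. \tag{5}$$
In all cases $D'(U,V)\le4\zeta$.

Let $K$ attain $D'(U,V)$. Increasing entries within its blocks cannot increase the defect, so we may assume that all its row and column sums equal one. Put $W=KV$, which takes values in $[0,1]^2$.

*1) Spare ticks.* For each direction $a\in\{1,2\}$, let $E_a$ be the set of ticks in the tail with $U_a\le W_a+\varepsilon/2$. The function $U_a-W_a$ is at least $-1$. Its mean over the tail is at most zero, by (I2) and because $K$ preserves sums over $(g-1)$-slots. So $E_a$ contains at least a fraction $\varepsilon/(2+\varepsilon)$ of the tail, and hence at least a fraction $\varepsilon^2/3$ of the slot.

Put $\varphi=\frac\varepsilon2(\mathbf 1_{E_1},\mathbf 1_{E_2})$. By the definition of $E_a$,
$$(U+\varphi-W-\varepsilon)_+=(U-W-\varepsilon)_+ . \tag{6}$$

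*2) Chunks.* Call a tick **good** if $U\le W+2\varepsilon$ there. At most a fraction $4\zeta/\varepsilon$ of the ticks are not good.

Partition $[0,1]^2$ into $\delta^{-2}$ squares of side $\delta$, and classify the good ticks by the square containing $W(t)$. Cut each class, in time order, into **chunks** of exactly a $\beta$ fraction of the slot, leaving less than one chunk over.

Define a mixing $A$ as follows. On chunk $k+2$ of a class, $Af$ is the mean of $f$ over chunk $k$ of that class. Elsewhere $Af=0$. Define $\bar A$ in the same way, but with chunk numbers taken cyclically within each class, and as the identity on ticks in no chunk. Then $\bar A$ is a mixing, and
$$A\le\bar A,\qquad|\bar AW-W|\le\delta. \tag{7}$$

Let $B$ be the set of ticks that are in no chunk or in one of the last two chunks of a class. The columns of $A$ sum to zero on $B$ and to one elsewhere. The fraction of ticks in $B$ is at most
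$$4\zeta/\varepsilon+3\beta/\delta^2=7\varepsilon^5\le\alpha .$$

*3) The new rates.* Call a spine edge $e$ **quiet** if $\|\ell_e\|<\alpha$. For a new flow $f_i$, put $h_i=0$ if it uses a quiet edge, and $h_i=AKx_i$ otherwise. Its remainder is $b_i=\|x_i\|-\|h_i\|$.

Let $a$ be the direction in which $P_i$ travels along the spine, with $a=1$ if it uses no spine edge. Let $\rho_i\ge0$ be constant on $E_a$ and zero elsewhere, with $\|\rho_i\|=b_i$. Then $\rho_i\le3b_i/\varepsilon^2$.

Set $z_i=h_i+\rho_i$, with one exception. We **silence** $f_i$, setting $z_i=0$, on the ticks where the non-regular old flows sharing an edge with $P_i$ have total rate more than $\varepsilon$ under $z$.

We next bound the sum of the remainders on a link. A flow using no quiet edge has $b_i=\|\mathbf 1_BKx_i\|$, so these flows contribute at most $\alpha$. Every other new flow on the link uses one of at most two quiet edges, namely those nearest to the link in either direction along the spine. These flows contribute at most $2\alpha$.

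Write $h_e,\rho_e$ for the loads of the $h_i$ and $\rho_i$ on edge $e$. We obtain
$$h_e\le AK\ell_e,\qquad\rho_e\le9\alpha/\varepsilon^2\le\varepsilon/2. \tag{8}$$
The remainders on $e$ also sum to at most $\|\ell_e\|$. So on spine edges,
$$\rho_e\le\min\bigl(1,\,6\|\ell_e\|/\varepsilon^3\bigr)\,\varphi. \tag{9}$$

### E. Checking the Invariants

*1) Invariant (I1).* It suffices to consider a link and a tick at which some new flow sends on that link. This flow is not silenced, so the non-regular old flows contribute at most $\varepsilon$. Off the spine, the remaining load is at most $1+\varepsilon/2$ by (8).

On the spine, suppose first that the tick lies in a chunk. It is then good, and (7) and (8) give
$$U+h_e+\rho_e\le\bar AK(V+\ell_e)+\delta+5\varepsilon/2\le1+3\varepsilon .$$
If the tick lies in no chunk, then $h_e=0$, so the tick belongs to $E_a$ for the direction $a$ of the link. The remaining load is at most $W_a+\varepsilon\le1+\varepsilon$.

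*2) Invariant (I2).* We have $\|h_i+\rho_i\|=\|x_i\|$. Since $h_i$ is constant on each chunk and zero elsewhere, $h_i\le\|h_i\|/\beta$. Also $\rho_i\le b_i/\beta$. Hence
$$h_i+\rho_i\le\|x_i\|/\beta. \tag{10}$$
The mixing $K$ moves traffic backward by less than $\tau_{g-1}$, and $A$ then moves it forward by more than $\beta\tau_g\ge\tau_{g-1}$. The rate $\rho_i$ is supported in the tail, where $x_i$ vanishes. So $z_i$ does not start earlier than $x_i$.

*3) Invariant (I3).* On edges of $Z$, the load $u_e$ is unchanged and $v_e$ can only grow, so (4) suffices. For an edge of $C$, monotonicity shows that it is enough to prove
$$D(u_e+h_e+\rho_e,\;v_e+\ell_e)\le\zeta(1+\|v_e\|+\|\ell_e\|). \tag{11}$$

If $e\notin S$, use the mixing $AK$. By (8), the left side is at most $\|u_e\|\le\sigma\le\zeta$.

If $e\in S$ is not quiet, use the mixing $\bar AK$. By (7)–(9),
$$u_e+h_e+\rho_e-\bar AK(v_e+\ell_e)\le(u_e-U)+(U+\varphi-W)+\delta .$$
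By (6) and (5), the left side of (11) is at most $D'(u_e,v_e)+2\sigma+2\delta$. Since $2\sigma+2\delta\le\zeta\alpha\le\zeta\|\ell_e\|$, inequality (11) follows from (4).

If $e$ is quiet, then $h_e=0$. Here $\|\ell_e\|$ may be arbitrarily small, and we use convexity. By (6) and (5),
$$D'(u_e+\varphi,v_e)\le D'(U+\varphi,V)+\sigma\le D'(U,V)+\sigma\le D'(u_e,v_e)+2\sigma .$$
By (9), $\rho_e\le\theta\varphi$ with $\theta=6\|\ell_e\|/\varepsilon^3<1$. Therefore
$$D'(u_e+\rho_e,v_e)\le D'(u_e,v_e)+2\sigma\theta\le D'(u_e,v_e)+\zeta\|\ell_e\|,$$
and (11) again follows from (4).

### F. Completing the Proof

*Proof of Proposition 6:* Carry out the construction for all groups. Subsection V-B lost value at most $2\varepsilon\nu$. The construction loses value in two further ways.

The first is silencing. By Lemma 2, (I2) and Markov's inequality, a flow is silenced on at most a fraction $\sigma/\varepsilon$ of a slot. By (10), it loses at most a fraction $\sigma/(\varepsilon\beta)=\varepsilon$ of its traffic there. The total loss is at most $\varepsilon\nu$.

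The second is the cut $Z$. In a $g$-slot, the traffic through $Z$ has volume at most $2|Z|\tau_g$. By Lemma 2, this is at most $32/\sigma$ times the volume that old flows send in the slot under $x$. A unit of group-$g$ traffic has value at most $1/\tau_{g-1}$. Summing over slots and groups, a flow $f_j$ of group $h$ is charged at most
$$\frac{32}\sigma\,s_jy_j(x)\sum_{g>h}\frac1{\tau_{g-1}}\le\frac{64}{\sigma G}\,y_j(x)\le\varepsilon y_j(x).$$
Altogether, $\mathrm{val}(z)\ge(1-4\varepsilon)\nu$.

Let $f_i$ belong to group $g$. By (I2), $y_i(z)\le y_i(x)$, and $z_i$ vanishes outside
$$[r_i,\;d_i+2\tau_0+\tau_g]\subseteq[r_i,\;d_i+2Qs_i].$$
Also by (I2),
$$z_i(t)\le\frac{s_iy_i(x)}{\beta\tau_g}\le\frac{y_i(x)}{\beta G}=\varepsilon^5y_i(x).$$
Delete the flows with $y_i(z)<\varepsilon y_i(x)$. This loses at most $\varepsilon\nu$ and makes $z$ flat. Finally, divide all rates by $1+4\varepsilon$. By (I1) the result is a flat control, and its value is at least $(1-5\varepsilon)\nu/(1+4\varepsilon)\ge(1-9\varepsilon)\nu$. ■

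## VI. Conclusion

On trees with equal capacities and slack $q>1$, the worst-case ratio of the LPA bound to the offline optimum is $\Theta(q/(q-1))$. Its limit for loose deadlines is exactly 2. The remaining factor comes from traffic placed near the ends of lifespans, and it disappears in the limit when flows arrive together or may finish late in proportion to their sizes.

These are worst-case guarantees, and the constants are too large to predict performance at the values of $q$ simulated in [1]. Two quantitative questions remain open: the rate at which $\Gamma(q)$ approaches 2, and whether the factor $\log\varepsilon^{-1}$ in the exponent of the lateness bound is needed.
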